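# Piecemeal Graph Exploration with the Map Left at Home

Claude

*Autonomous unpublished manuscript*

## Abstract

A robot that learns an unknown graph piecemeal returns regularly to its start vertex $s$. We ask whether it can leave its map there. Vertices have names but cannot be marked, and the robot's memory is only proportional to its fuel tank, so in general it cannot tell whether a vertex was explored on an earlier trip. We show that this costs only a constant factor. Fix $\alpha>0$, and let $G=(V,E)$ be an undirected graph of known radius $R\ge 20/\alpha$. A deterministic robot with $O(R)$ words of memory learns $G$ with $O(E)$ edge traversals, in trips of length at most $(2+\alpha)R$. A team of $k$ such robots, communicating only at $s$ between rounds of trips, makes $O(E)$ traversals in total and finishes in $O(E/(kR)+R)$ rounds.

We also give matching lower bounds for deterministic algorithms. On graphs of degree at most 3 and large radius, learning is impossible with fewer than $R/2$ bits of memory. With $M\ge cR$ bits, for a suitable constant $c$, the optimal cost on $n$ vertices is $\Theta(n+nR\log n/M)$ for $2R\le n\le 2^R$. The bound on rounds is optimal when $E$ is at least a large constant times $R^2k^{\gamma}$, for any fixed $\gamma>0$. Finally, we adapt the algorithm to search for a treasure in approximately breadth-first order.

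## 1 Introduction

In *piecemeal learning* [3, 1], a robot maps an unknown graph in a sequence of short trips from a start vertex $s$, where it refuels. Awerbuch, Betke, Rivest, and Singh [1] showed that any undirected graph can be learned this way in nearly linear time. Duncan, Kobourov, and Kumar [11] later achieved linear time.

These results assume that the robot recognizes everything it has explored. Unless it can mark its environment, it must then carry a record of the explored graph, which may be far larger than anything it sees on one trip. Yet the piecemeal robot has an obvious place to keep this record, since it keeps returning to $s$. Can it leave the map at a base there, take only the instructions for one trip, and bring back only a log?

The difficulty is that such a robot cannot tell when it is wasting its time. It may follow an unexplored edge, re-enter explored territory, and spend the rest of its fuel there. It could avoid this by turning back after each unexplored edge, but then a path of length $R$ would take $R$ trips. A team of robots that cannot communicate in the field has a further difficulty, because several of them may explore the same territory at once.

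We show that linear time is possible in both cases. The base covers the frontier of its map with small connected *pieces*, and sends each robot around one piece. The robot earns a unit of credit for each step around the piece, and spends its credit on depth-first excursions through unexplored edges. An excursion that stays in unclaimed territory pays for itself with new edges. An excursion that goes astray has found a connection to another piece. The robot does not notice this, but the base does, and it can use the connection to discard the stretch of the piece on which the wasted credit was earned. So the pieces shrink whenever the map fails to grow.

We then show that the algorithm's memory and number of rounds are optimal over wide ranges of the parameters. We also apply it to the second problem of [1], *treasure hunting*, in which the robot searches outward from $s$ in approximately breadth-first order.

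### Previous work

Betke, Rivest, and Singh [3] introduced piecemeal learning. For general graphs, the $O(E+V^{1+o(1)})$ bound of [1] was improved to $O(E+V\log^2V)$ by Awerbuch and Kobourov [2], and to $O(E)$ by Duncan, Kobourov, and Kumar [11]. Bouchard, Dieudonné, Labourel, and Pelc [4] find a treasure at distance $d$ with $O(e(d)\log d)$ traversals, where $e(d)$ counts the edges with an endpoint at distance less than $d$. In all of this work the robot recognizes every explored vertex. Exploration with very little memory has been studied extensively (e.g., [15, 9]), but with polynomial rather than linear running times, and without a limit on fuel.

Fraigniaud, Gąsieniec, Kowalski, and Pelc [12] began the study of exploration of trees by $k$ robots, for which Cosson and Massoulié [6] recently obtained polylogarithmic guarantees. Dereniowski et al. [8] treat general graphs with very large teams. Closest to our model is the work of Cosson, Massoulié, and Viennot [7]. They explore a tree with $n$ vertices and depth $R$ in time $2n/k+O(R^2\log k)$, and extend this to certain other graphs. One version of their algorithm uses a planner at the root and robots with small memory, but it relies on information kept at the vertices. Our bound on rounds gives time $O(E/k+R^2)$ on every graph, with nothing kept at the vertices, although with a larger leading constant. Disser et al. [10] show that the term $R^2$ in such a bound is necessary, even for trees and with unrestricted communication.

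We take from [11] the idea of covering the frontier by connected subgraphs whose size is proportional to the spare fuel. The use of collisions to merge searches appears in [1], where the robot detects them as they happen. Leaving the detection for later resembles delayed duplicate detection in disk-based search [13]. Our analysis also uses a random choice like that of random-mate contraction [14], and Brent's scheduling argument [5]. To our knowledge, the question, the credit rule, and the rule for discarding parts of pieces are new.

## 2 Model and statement of main results

The environment is a connected, simple, undirected graph $G=(V,E)$ with a start vertex $s$. It is finite except in the treasure hunting problem. We also write $V$ and $E$ for the numbers of vertices and edges. The *radius* $R$ is the largest distance from $s$ to a vertex.

Vertices have distinct names. The edges at a vertex $v$ are numbered from 1 to $\deg(v)$, and a pair $(v,i)$ is a *port*. A robot arriving at a vertex sees its name, its degree, and the port of entry. It cannot leave marks. A *word* holds a name, a port number, or a counter. For finite graphs we assume that names, and hence words, have $O(\log V)$ bits.

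At $s$ there is a *base* with unlimited storage, and there are $k\ge1$ identical robots. Exploration proceeds in *rounds*. In a round, the base sets the memories of some of the robots; we call these contents *briefings*. Each briefed robot makes a *trip*, which is a closed walk from $s$. The base then reads their memories, which we call *reports*. No other information is exchanged. Computation is free, and all algorithms are deterministic.

### 2.1 Piecemeal learning

As in [1], a trip may have length at most $B=\lfloor(2+\alpha)R\rfloor$, where $\alpha>0$ is a constant and $R$ is known. The graph is *learned* when every edge has been traversed and the base has a complete map, including names and ports. Hidden constants may depend on $\alpha$. Our main result is the following.

**Theorem 1** *If $\alpha R\ge20$, then for every $k\ge1$, a team of $k$ robots with $O(R)$ words of memory each can learn $G$ piecemeal with $O(E)$ edge traversals in total and in $O(E/(kR)+R)$ rounds.*

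The algorithm and its analysis occupy Sections 3, 4, and 5. The number of traversals is clearly optimal. The next two theorems, proved in the Appendix, show that the memory and the number of rounds cannot be improved in general.

**Theorem 2** *There are constants $c$ and $R_0$ such that the following holds for graphs of radius $R\ge R_0$ and maximum degree 3, and for any number of robots with $M$ bits of memory each.*

*(a) If $M<R/2$, no algorithm learns all such graphs piecemeal, or even all such trees with $O(R)$ vertices.*

*(b) If $M\ge cR$ and $2R\le n\le2^R$, the optimal worst-case number of traversals for learning such graphs with at most $n$ vertices piecemeal is*
$$\Theta\left(n+\frac{nR\log n}{M}\right).$$
*The lower bound holds for every $M$.*

In this range, therefore, linear time requires $\Omega(R\log n)$ bits, which is the amount used in Theorem 1.

**Theorem 3** *Fix an integer $j\ge2$. There is a constant $C$ such that, for all $k\ge1$, $R\ge2$, and $E\ge CR^2k^{1/j}$, every piecemeal algorithm for $k$ robots needs $\Omega(E/(kR)+R/j)$ rounds on some tree with radius $R$ and $E$ edges. This holds even if the robots have unlimited memory.*

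### 2.2 Treasure hunting

Here $G$ may be infinite, provided all degrees are finite, and no radius is given. A treasure lies at an unknown distance $\delta_T\ge1$ from $s$. Following [1], let $\delta$ be the current distance from $s$ to the nearest unvisited vertex. The robots should never be much further than $\delta$ from $s$. A round *lasts* as many time steps as its longest trip.

**Theorem 4** *Let $0<\epsilon\le1$, and let $E_T$ be the number of edges with an endpoint within distance $\delta_T+\max(10,\epsilon\delta_T)$ of $s$. A team of $k\ge1$ robots with $O(\delta_T)$ words of memory each can find the treasure with $O(E_T/\epsilon)$ traversals in total and in time $O(E_T/(\epsilon k)+\delta_T^2)$. No robot is ever further than $\delta+\max(10,\epsilon\delta)$ from $s$. The hidden constants are absolute.*

We prove this in Section 6.

## 3 A single trip: CREDIT-EXPLORE

This section describes what the base stores and what a robot does on a trip. Both depend on an integer parameter $L\ge1$.

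The *map* $H$ consists of $s$ and all edges reported so far, together with their ports and the names and degrees of their endpoints. A port at a vertex of $H$ is *open* if its edge is not in $H$. If no port is open, then $H=G$. Otherwise, let $r$ be the least distance in $H$ from $s$ to a vertex with an open port.

**Lemma 1** *Every vertex at distance at most $r$ from $s$ in $G$ is in $H$, and has the same distance from $s$ in $H$. Consequently $r\le R$, and $r$ never decreases. A round that explores all open ports at distance $r$ either increases $r$ or completes the map.*

**Proof:** Follow a shortest path in $G$ from $s$ to such a vertex. By induction, each vertex before the last is in $H$ at distance less than $r$. It therefore has no open port, and the next edge of the path is in $H$. This proves the first claim. It follows that $r$ is the least distance in $G$ from $s$ to a vertex with an incident edge outside $H$, which gives the other claims. □

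A *piece* is a connected multigraph $P$ on vertices of $H$, each of whose edges is a copy of an edge of $H$ or a loop. Its number of edges $|P|$ must satisfy $L\le|P|\le3L$. A loop at $v$ may carry a *tag*, which is an open port at $v$. A piece *owns* the ports that are its tags.

A *cover* is a family of pieces in which every open port is the tag of exactly one loop. Pieces may overlap. The *weight* of a cover is the sum of $|P|$ over its pieces. We form pieces with the following standard lemma.

**Lemma 2** *The edges of a connected multigraph with at least $L$ edges can be partitioned into connected parts, each with between $L$ and $3L$ edges.*

**Proof:** Take a spanning tree, and make every other edge, including every loop, pendant by moving one of its ends to a new leaf. It suffices to partition the resulting tree, which we root arbitrarily.

While the tree has more than $3L$ edges, take a deepest vertex $v$ with at least $L$ edges below it. Each branch at $v$, consisting of an edge to a child and everything below that child, has at most $L$ edges. Remove branches at $v$ until at least $L$ edges have been removed. These form a connected part with fewer than $2L$ edges, and a tree with more than $L$ edges remains. □

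A piece is *eligible* if it owns a port at a vertex $u$ at distance $r$. A robot sent to such a piece $P$ is briefed with three things:

- a *route*, which is a shortest path in $H$ from $s$ to $u$;
- the list of ports owned by $P$;
- a *tour*, which is a closed walk from $u$ that uses each loop of $P$ once and each other edge of $P$ twice.

The tour exists by Euler's theorem and has $w\le2|P|$ steps. A step along a loop involves no motion.

```
CREDIT-EXPLORE(P)
  follow the route from s to u
  credit = L
  for t = 1 to w do
      take step t of the tour
      credit = credit + 1
      if step t is a loop with a tag p, and p is not crossed off
          then PROBE(p)
  follow the route back to s

PROBE(p)
  erase all "seen" and "used" flags
  TRY(p)
  if the probe was not abandoned
      then cross off every used port that P owns

TRY(q)
  if credit = 0 then abandon the probe
  credit = credit - 1
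  traverse the edge of q, entering a vertex v through a port q'
  log q, q', and the degree of v; flag q and q' as used
  if P does not own q', and v is not seen
      then flag v as seen
           for each port q'' of v do
               if q'' is neither used nor owned by P then TRY(q'')
  go back along the edge of q
```

All flags are kept in the robot's memory. To *abandon* a probe, the robot retraces the edges of the pending calls of TRY and ends the call TRY($p$). A probe that is not abandoned is *finished*. The log is the robot's report.

A probe is a depth-first search in which the ports of $P$ act as walls. To make this precise, form a graph $G_P$ from $G$ by detaching each port owned by $P$ from its vertex and giving that end of the edge a new leaf. The *zone* $Z(p)$ of such a port $p$ is the component of $G_P$ containing its leaf. Then PROBE($p$) is a depth-first search of $Z(p)$, stopped if the credit runs out. Each unit of credit spent in a probe pays for a different edge. A finished probe traverses its whole zone, and an abandoned probe leaves the credit at zero.

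**Lemma 3** *A trip to an eligible piece $P$ has the following properties.*

*(a) Its length is at most $2r+20L$. Every vertex it visits is within distance $r+10L$ of $s$ in the updated map. The robot needs $O(L)$ words in addition to the route.*

*(b) The edge of every port owned by $P$ is traversed.*

*(c) If $P$ owns $p$ and no abandoned probe starts at $p$, then every edge of $Z(p)$ is traversed.*

*(d) Each zone contains at most one finished probe.*

**Proof:** The tour has at most $6L$ steps and stays within distance $3L$ of $u$. The total credit is at most $7L$, and each unit pays for one traversal in each direction. The flags, the stack, and the log take $O(1)$ words per unit of credit. This proves (a).

Every probe starts with positive credit, and a port is crossed off only after its edge is traversed. This proves (b). In (c), either the probe from $p$ is finished, or $p$ was crossed off by a finished probe in the same zone. Finally, a finished probe crosses off all owned ports of its zone, which proves (d). □

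## 4 Repairing the cover

In a round, the base sends robots to distinct eligible pieces, which we call *active*. It then adds the reported edges to the map and needs a cover of the new map. This section shows that the weight of the new cover can be made to pay for the trips.

Call a vertex or edge *old* if it was in the map before the round, and *new* if it was added in the round. Let $e$ be the number of new edges, and let $o$ be the number of open ports at new vertices after the round.

**Lemma 4** *Suppose the cover has weight $\Phi$ before the round, and the active pieces have $A$ edges in total. Then the base can compute a cover of the new map with weight at most*
$$\Phi-\frac{A}{12}+3e+o.$$

We first group the new edges. Call two of them adjacent if they share a *new* vertex, and call the connected classes of this relation *patches*. Each new vertex lies in exactly one patch.

A *terminal* of a patch is a port at an old vertex whose edge is in the patch. Every patch has a terminal, because the new map is connected and $s$ is old. Every terminal was open before the round, and so has an owner. A patch is *private* if all its terminals have the same owner, and *shared* otherwise. It is *live* if one of its new vertices has an open port after the round.

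By Lemma 3(b), every port $p$ owned by an active piece is a terminal of some patch $C(p)$. We call $C(p)$ the patch of the probe from $p$, and we call the probe private or shared according to its patch.

**Lemma 5** *Let $p$ be owned by an active piece $P$.*

*(a) If $C(p)$ is private, a probe from $p$ traverses only edges of $C(p)$.*

*(b) All terminals of $C(p)$ owned by $P$ have the same zone.*

*(c) If $C(p)$ is live, an abandoned probe starts at $p$.*

**Proof:** For (a), the first edge of the probe is in $C(p)$. Suppose TRY crosses an edge of $C(p)$ and enters $v$. If $v$ is new, every edge tried from $v$ is new and lies in $C(p)$. If $v$ is old, the port of entry is a terminal of $C(p)$. That port is owned by $P$, so the robot turns back.

For (b) and (c), the ports detached in $G_P$ are all at old vertices. Hence $C(p)$, together with all edges of $G$ at its new vertices, is connected in $G_P$ and lies in $Z(p)$. This proves (b). If $C(p)$ is live, one of those edges has not been traversed, and (c) follows from Lemma 3(c). □

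**Proof of Lemma 4:** The base will *dissolve* some of the active pieces and *keep* all other pieces. We describe the new cover for an arbitrary set $D$ of dissolved pieces, and choose $D$ at the end.

*Segments.* Consider an active piece $P$. Let $v_t$ be the robot's position after step $t$ of the tour, with $v_0=u$. Let $a_1<\dots<a_m$ be the steps at which probes are abandoned, and set $a_0=0$. *Segment $i$* consists of steps $a_{i-1}+1,\dots,a_i$ and the probes made at those steps. Steps after $a_m$ belong to no segment.

Define the *size* of segment $i$ by
$$g_1=L+a_1,\qquad g_i=a_i-a_{i-1}\quad(i>1).$$
The credit is never negative, and it is zero after each step $a_1,\dots,a_m$. We therefore have two facts.

1. The probes of segment $i$ spend exactly $g_i$ units.
2. For any step $x$ of segment $i$, the probes at steps $x+1,\dots,a_i$ spend at least $a_i-x$ units.

Also, $\sum_i g_i\le L+2|P|\le3|P|$.

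Call segment $i$ *redundant* if the probe at $a_i$ has the same patch as the probe at $a_j$ for some $1\le j<i$. If a segment is not redundant and contains a shared probe, let $x$ be the step of its last shared probe. Fix a piece $Q\ne P$ that owns a terminal of that probe's patch, and call $Q$ the *partner* of the segment. These definitions do not depend on $D$.

*The construction.* If $P$ is dissolved, we retain parts of its segments. To retain a step means to keep an untagged copy of its edge or loop. To retain segment $i$ *in full* means to retain all its steps and, if $i=1$, to add $L$ untagged loops at $v_0$. This uses $g_i$ edges. There are four cases.

- (i) If the segment is redundant, retain nothing.
- (ii) If it is not redundant and has no shared probe, retain it in full.
- (iii) If it has a partner that is kept, retain steps $x+1,\dots,a_i$.
- (iv) If it has a partner that is dissolved, retain it in full.

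Let $U$ be the multigraph formed from the following:

- the kept pieces, with the tags of ports that are no longer open erased;
- the new edges;
- a tagged loop for each open port at a new vertex;
- everything retained from the dissolved pieces.

By Lemma 3(b), an old port that remains open belongs to a piece that was not active, and such a piece is kept. So every open port is the tag of exactly one loop of $U$.

*Every component with a tag is large.* Call a vertex *anchored* if its component in $U$ has at least $L$ edges. The vertices of kept pieces are anchored. For a dissolved piece, we show by induction on $i$ that $v_{a_i}$ is anchored.

- In case (i), a patch joins $v_{a_i}$ to $v_{a_j}$ for some $1\le j<i$.
- In cases (ii) and (iv), the retained steps join $v_{a_i}$ to $v_{a_{i-1}}$. That vertex is anchored by induction if $i>1$, and by the $L$ loops if $i=1$.
- In case (iii), the retained steps join $v_{a_i}$ to $v_x$, and a patch joins $v_x$ to the kept piece $Q$.

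Now take a live patch and one of its terminals $p$. If the owner of $p$ is kept, the patch is anchored. If the owner is dissolved, then by Lemma 5(c) the vertex of $p$ is some $v_{a_i}$, and again the patch is anchored.

Thus every component of $U$ that contains a tag has at least $L$ edges. We discard the other components and apply Lemma 2, obtaining a cover of weight at most $|U|$.

*The size of $U$.* By facts 1 and 2, the number of edges retained in cases (ii) and (iii) is at most the credit spent by private probes in segments that are not redundant.

Consider a private patch $C$. Only one robot starts probes at its terminals, and each such probe spends at most $|C|$ units by Lemma 5(a). At most one of these probes is finished, by Lemmas 5(b) and 3(d). At most one is abandoned in a segment that is not redundant, by the definition of redundancy. Since patches have no edges in common, cases (ii) and (iii) retain at most $2e$ edges over all dissolved pieces.

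Let $X$ be the total size of the segments in case (iv). We have shown that
$$|U|\le\Phi-\sum_{P\in D}|P|+3e+o+X.$$

*The choice of $D$.* Put each active piece in $D$ independently with probability $1/6$. The expectation of $\sum_{P\in D}|P|$ is $A/6$. A segment falls in case (iv) only if two distinct pieces, its own and its partner, are both dissolved. The expectation of $X$ is therefore at most $3A/36=A/12$. Hence some $D$ satisfies
$$X-\sum_{P\in D}|P|\le-\frac A{12}.$$
The base chooses such a set, which it can find deterministically by the method of conditional expectations. □

## 5 The exploration algorithm

We now combine the two preceding sections.

```
BASE-EXPLORE(s, L, k)
  H = {s}
  form a cover from L untagged loops at s and
      one tagged loop for each port of s           (Lemma 2)
  while some port is open do
      choose k eligible pieces, or all of them if there are fewer
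      for each chosen piece P, in parallel do
          a robot runs CREDIT-EXPLORE(P)
      add the reported edges to H
      repair the cover                             (Lemma 4)
```

**Theorem 5** *For all $L,k\ge1$, BASE-EXPLORE learns $G$ with at most $N=60E/L+12$ trips and in at most $N/k+R+1$ rounds. Each trip has length at most $2R+20L$. A robot stores a route of length at most $R$ and $O(L)$ further words.*

**Proof:** Every active piece has at least $L$ edges, and weights are nonnegative. Summing Lemma 4 over any consecutive rounds that start from a cover of weight $\Phi_0$ gives
$$\text{number of trips}\ \le\ \frac{12}{L}\Big(\Phi_0+3\sum e+\sum o\Big).\tag{1}$$
Initially $\Phi_0=L+\deg(s)$. Each edge and each vertex is new at most once, so $\sum e\le E$ and $\deg(s)+\sum o\le2E$. The number of trips is therefore at most $12(L+5E)/L=N$. In particular the algorithm terminates, and then $H=G$.

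At most $N/k$ rounds use all $k$ robots. In any other round, all eligible pieces are active, so by Lemma 3(b) all open ports at distance $r$ are explored. By Lemma 1 there are at most $R+1$ such rounds. The remaining claims are Lemma 3(a), with $r\le R$. □

**Proof of Theorem 1:** Apply Theorem 5 with $L=\lfloor\alpha R/20\rfloor\ge\alpha R/40$. Each trip has length at most $B$, and the memory is $O(R)$ words. Since $R\le E$, there are $O(E/R)$ trips, and hence $O(E)$ traversals and $O(E/(kR)+R)$ rounds. □

A round lasts at most $B$ steps, so the elapsed time is $O(E/k+R^2)$.

## 6 Searching for a treasure without the map

BASE-EXPLORE always works at the nearest open ports, so it is already approximately breadth-first. For treasure hunting we let $L$ grow with $r$.

```
BASE-SEARCH(s, ε, k)
  initialize as in BASE-EXPLORE, with L = 1
  until the treasure is reported do
      L = the largest power of two that is at most max(1, εr/10)
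      if L has changed then rebuild the cover
      run one round of BASE-EXPLORE
```

A *stage* is a maximal sequence of rounds with the same $L$. Throughout a stage $r<20L/\epsilon$, and if $L\ge2$ then also $r\ge10L/\epsilon$.

To *rebuild* the cover, the base takes a breadth-first tree of $H$ rooted at $s$. For each vertex with an open port, it takes the tree path up to the ancestor at depth $r-L$. To the union of these paths it adds a tagged loop for each open port. Open ports have depth at least $r$, so every component has at least $L$ edges, and Lemma 2 gives a cover.

**Lemma 6** *The weight of a rebuilt cover is at most the number of ports at vertices of $H$ whose distance from $s$ in $G$ lies strictly between $9L/\epsilon$ and $25L/\epsilon$.*

**Proof:** Earlier rounds used parameters at most $r$ and $L/2$. By Lemma 3(a), all vertices of $H$ have depth at most $r+5L$.

Assign each tree edge of the cover to the port at its lower end, and each loop to its tag. These ports are distinct, and their vertices have depths in $(r-L,\,r+5L]$. By Lemma 1, the distances of these vertices in $G$ lie in the same interval. The claim follows from $10L/\epsilon\le r<20L/\epsilon$ and $\epsilon\le1$. □

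**Proof of Theorem 4:** By Lemma 1, we have $r<\delta$ throughout a round and $r<\delta_T$ in every round. By Lemma 3(a), the robots stay within distance
$$r+10L\le r+\max(10,\epsilon r)$$
of $s$. This gives the bound on their distance. It also shows that they traverse at most $E_T$ distinct edges, and that the visited vertices have at most $2E_T$ ports. Their memory is $O(r+L)=O(\delta_T)$ words.

Since $25/9<4$, Lemma 6 counts a given port for at most two values of $L$. The rebuilt covers thus have total weight at most $4E_T$. The initial cover has weight $1+\deg(s)$. Summed over all stages, the quantity $\Phi_0+3\sum e+\sum o$ in (1) is therefore at most
$$1+4E_T+3E_T+2E_T\le10E_T.$$
A trip in a stage with parameter $L$ has length at most $2r+20L\le60L/\epsilon$. Applying (1) to each stage gives
$$\sum_{\text{trips}}\frac{60L}{\epsilon}=O(E_T/\epsilon).$$
This proves termination and the bound on traversals.

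Dividing the same sum by $k$ bounds the total duration of the rounds that use all $k$ robots. Every other round increases $r$ or completes the map, so there are at most $\delta_T$ of them. Each lasts $O(\delta_T)$ steps. □

## 7 Open problems

We have shown that a piecemeal robot can learn a graph in linear time while carrying only $O(R)$ words. The bound of Theorem 4, however, counts edges somewhat beyond the treasure. A robot that carries its map can avoid this at the price of a logarithmic factor [4]. Can a robot that leaves its map at home find a treasure at distance $d$ in time nearly linear in $e(d)$?

Theorem 3 uses trees with many edges and large degrees. We do not know the optimal number of rounds for smaller graphs, or for graphs of bounded degree.

## Appendix

This Appendix proves Theorems 2 and 3. Two of the three lower bounds use the following family of trees.

Let $T$ be a rooted tree with $d$ leaves, all at depth $h\ge1$, and let $qh<R$. A *lock* consists of copies $T_1,\dots,T_q$ of $T$, with a chosen leaf $x_i$ in each $T_i$, called its *exit*. The root of $T_1$ is $s$, and the root of $T_{i+1}$ is identified with $x_i$. A path of length $R-qh$ hangs from $x_q$, so the radius is $R$.

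A non-root vertex of $T_i$ is named by $i$ and its position in $T$. The other vertices have fixed names. Ports are numbered in a fixed way, with the parent first. Suppose two locks first differ at the $i$th exit. Then a robot with a given briefing makes the same moves in both until it arrives at one of the two $i$th exits.

**Lemma 7** *Fix $x_1,\dots,x_i$, a briefing, and an integer $j$ with $1\le j\le q-i$. There are at most $\binom Bj$ sequences $(x_{i+1},\dots,x_{i+j})$ for which the robot reaches $x_{i+j}$ within $B$ steps. Whether it does so is independent of the later exits.*

**Proof:** The second claim follows from the preceding observation. For the first, assign to each successful sequence the times $1\le\tau_1<\dots<\tau_j\le B$ of first arrival at its exits.

Suppose two sequences have the same times and first differ at $x_{i+l}$. The two walks agree up to and including the first arrival at either of the two candidates for $x_{i+l}$, and this arrival happens at time $\tau_l$. At that time the robot is at both candidates, which is impossible. So distinct sequences have distinct times. □

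**Proof of Theorem 2(a):** Choose a constant $h$ with $\frac43\mathrm{e}(2+\alpha)h\le2^{h/3}$, where $\mathrm e$ is the base of the natural logarithm, and assume $R\ge4h$. Let $T$ be the complete binary tree of depth $h$, and let $q=\lfloor(R-1)/h\rfloor$. The locks have maximum degree 3 and $O(R)$ vertices, and $qh\ge R-h\ge3R/4$.

In each of the $2^{hq}$ locks, some trip must reach $x_q$. There are at most $2^M$ briefings, so Lemma 7 with $i=0$ and $j=q$ gives
$$2^{hq}\le2^M\binom Bq\le2^M\Big(\frac{\mathrm eB}{q}\Big)^q\le2^{M+hq/3}.$$
Hence $M\ge2hq/3\ge R/2$. □

**Proof of Theorem 2(b):** For the upper bound, a route in a graph of maximum degree 3 can be stored, for use in both directions, in $O(R)$ bits. Apply Theorem 5 with
$$L=\min\big(\lfloor\alpha R/20\rfloor,\ \lfloor\beta M/\log n\rfloor\big),$$
where the constant $\beta$ is small enough that the $O(L)$ words fit in $M/2$ bits. Recall that $\log_2n\le R$. For large enough $c$ and $R_0$, the route fits in the other $M/2$ bits, and $L\ge1$. The number of traversals is then $O(Rn/L+R)=O(n+nR\log n/M)$.

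For the lower bound, let $h=\lfloor\log_2n\rfloor-2$. Join $s$ by a path of length $R-h$ to the root of a complete binary tree of depth $h$. Add a perfect matching between the left and right halves of the leaves. The graph has maximum degree 3, radius $R$, and between $n/8$ and $n$ vertices, so $\Omega(n)$ traversals are needed. Fix all names and port numbers, so that only the matching varies.

Call a trip *long* if it traverses a matching edge. A long trip has length at least $2R$. Before it traverses such an edge, a robot sees nothing that depends on the matching. So the briefing determines whether a trip is long, and also determines the report of a trip that is not long. The final map is therefore determined by the reports of the long trips, taken in order of round and then of robot.

If the algorithm always makes at most $t$ long trips, it is a decision tree of depth at most $t$ with at most $2^M$ branches at each node. It must distinguish $(2^{h-1})!$ matchings, so $Mt\ge\log_2\big((2^{h-1})!\big)=\Omega(n\log n)$. Some graph thus requires $\Omega(Rn\log n/M)$ traversals. □

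**Proof of Theorem 3:** Let $T$ be a star with $d=\lceil Bk^{1/j}\rceil$ leaves, and let $q=R-1$. A lock has at most $Rd=O(R^2k^{1/j})$ edges. Add pendant edges at $s$ to bring the number to $E$; this does not affect Lemma 7. Since a round traverses at most $kB$ edges, at least $E/(kB)$ rounds are needed.

We claim that for $t\le\lfloor q/j\rfloor$, the exits $x_1,\dots,x_{tj}$ can be fixed so that no robot reaches $x_{tj}$ in the first $t$ rounds. Suppose this has been done for the first $t-1$ rounds, where there is nothing to do if $t=1$. The reports so far do not depend on the remaining exits, so the briefings for round $t$ are determined. By Lemma 7, the $k$ robots together reach $x_{tj}$ for at most
$$k\binom Bj<kB^j\le d^j$$
choices of the next $j$ exits. We fix a choice for which none of them does, which proves the claim.

The algorithm therefore needs at least $\lfloor(R-1)/j\rfloor+1\ge R/j$ rounds. □
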